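# Locking of linear finite elements for state constrained optimal control on shape-regular tetrahedral meshes

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether the standard discretization of an elliptic optimal control problem with a Slater point remains feasible and convergent on meshes that are shape regular but not quasi-uniform. The state constraints are imposed in the mesh nodes. For linear elements in three dimensions the answer is negative for every problem whose optimal control is not zero. The failure occurs on nested bisection refinements, with mesh size tending to zero, of a suitable initial mesh with flat elements. If the controls are bounded and the zero control is infeasible, the discrete problems have no feasible point. If the zero control is feasible, the discrete optimal controls are confined to a prescribed small ball around zero. For the variational discretization we prove feasibility and convergence on all shape-regular meshes in two dimensions. The same holds in three dimensions for elements of degree at least two, provided that there are no control bounds or that the redundant state constraints in a thin boundary layer are omitted.

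**Mathematics Subject Classification** Primary 49M25; Secondary 65N12 · 65N30 · 65N50

## 1 Introduction

We are concerned with the discretization of the following problem: minimize

$$J(y,u)=\frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\alpha2\|u\|_{L^2(\Omega)}^2 \tag{1.1}$$

subject to

$$-\Delta y+y=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma, \tag{1.2}$$

and

$$u\in U_{ad},\qquad y_a\le y\le y_b\ \text{ in }\Omega. \tag{1.3}$$

The data are restricted as follows.

**Assumption 1** $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded convex polygon or polyhedron with boundary $\Gamma$; $y_a,y_b\in C(\bar\Omega)$, $y_d\in L^2(\Omega)$, $\alpha>0$. Either $U_{ad}=\{u\in L^2(\Omega):u_a\le u\le u_b\}$ with constants $u_a<u_b$, or $U_{ad}=L^2(\Omega)$.

We also assume that a Slater point exists, see Sect. 2. The optimal control is denoted by $\bar u$.

The standard discretization replaces the solution operator $S$ of (1.2) by its Galerkin approximation $S_h$ and imposes the state constraints in the mesh nodes. On quasi-uniform meshes the discrete problems are feasible for small $h$, and their solutions converge [5,7,15]. The proofs rest on the uniform convergence of $S_hu$ to $Su$. Rösch and Wachsmuth [18] had to assume solvability of the discrete problem in their a-posteriori analysis. In [18, Remark 2.8] they observe that a small mesh size is not known to guarantee feasibility on adaptively refined meshes, and they ask how feasibility can be kept during refinement.

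Pointwise estimates without quasi-uniformity are known for mildly graded meshes [9] and for nonobtuse meshes [10]. In two dimensions they follow from $W^{1,p}$-stability for $p$ close to $2$ [2,11]. The question can be avoided by regularizing the constraints [17] or, without control bounds, by using methods for fourth-order problems [4]. A wrong limit caused by the discretization of *control* constraints is exhibited in [22]. None of these results decides the question for the standard method on general tetrahedral meshes.

Our main result is that linear elements in three dimensions can lock. For every $\varepsilon>0$ we construct an initial mesh and nested bisection refinements $\mathcal T_m$, with mesh size tending to zero, whose Galerkin operators $S_m$ satisfy

$$\|Su\|_{L^\infty(\Omega)}\le\varepsilon\|u\|_{L^2(\Omega)}+\frac1m\|S_mu\|_{L^\infty(\Omega)}\qquad\forall u\in L^2(\Omega), \tag{1.4}$$

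see Theorem 3.9. The meshes depend only on $\Omega$ and $\varepsilon$. On these meshes, any fixed pointwise bound for the discrete state forces the exact state to be small. Consequently the discretization fails for every problem with $\bar u\ne0$ once $\varepsilon$ is small, even if the state constraints are inactive at the solution (Theorem 3.10). The shape-regularity constant is fixed along the sequence, but it depends on $\varepsilon$. We do not claim that a particular marking strategy produces these meshes.

It is essential that (1.4) holds for all controls simultaneously. Divergence of $S_hu$ for a fixed $u$ would not settle the matter, since the optimizer may adapt the control to the mesh. For elements of degree at least two, a small correction of the control indeed removes the entire nodal error. This yields convergence on all shape-regular meshes without any maximum norm estimate (Theorem 4.5). Here the controls are not discretized. If $n=3$ and control bounds are present, the redundant state constraints near $\Gamma$ are left out.

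The construction uses the stiffness of flat elements, which is familiar from the maximum angle condition [1]. It produces an unbounded function of finite energy, as in De Giorgi's example for elliptic systems [6]. We also borrow the limit space of a sequence of refinements from [16] and the hole-filling technique from [23]. Geometrically graded tetrahedral meshes serve as a counterexample to an estimate for the discrete Laplacian in [24].

Section 2 collects basic properties of the problem and its discretization. Locking is proved in Sect. 3, and the convergence results follow in Sect. 4.

## 2 The control problem and its discretization

We write $\|\cdot\|_M$ for the norm of $L^2(M)$ and omit the index if $M=\Omega$.

### 2.1 The undiscretized problem

Set $a(y,v)=(\nabla y,\nabla v)+(y,v)$. The state $y=Su\in H_0^1(\Omega)$ is defined by $a(y,v)=(u,v)$ for all $v\in H^1_0(\Omega)$.

**Lemma 2.1** *The operator $S$ is bounded from $L^2(\Omega)$ to $H^2(\Omega)$, and hence compact from $L^2(\Omega)$ to $H_0^1(\Omega)\cap C(\bar\Omega)$.*

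A proof can be found in Grisvard [12].

**Assumption 2** There are $\hat u\in U_{ad}$ and $\tau>0$ with $y_a+\tau\le S\hat u\le y_b-\tau$ in $\Omega$.

We call $u$ *feasible* if $(Su,u)$ satisfies (1.3). By strict convexity there is a unique optimal control $\bar u$.

Let $K_d=\{x\in\bar\Omega:\operatorname{dist}(x,\Gamma)\ge d\}$. Assumption 2 gives $y_a<0<y_b$ on $\Gamma$. If $U_{ad}$ is bounded, then the states $Su$, $u\in U_{ad}$, are equicontinuous. In this case we fix $d_0>0$ such that $K_{d_0}$ has interior points and all these states satisfy the state constraints outside $K_{d_0}$. If $U_{ad}=L^2(\Omega)$, we set $d_0=0$. For $0\le d\le d_0$ the problem is unchanged if the state constraints are imposed only on $K_d$.

### 2.2 Discretization

A mesh $\mathcal T_h$ is a conforming partition of $\bar\Omega$ into closed simplices $T$ with diameters $h_T$, and $h=\max_Th_T$. A sequence of meshes is *shape regular* if the ratio of $h_T$ to the diameter of the largest ball in $T$ is bounded by a constant $R$.

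Let $V_h\subset H^1_0(\Omega)$ be the Lagrange space of degree $l\ge1$ and $I_h$ the Lagrange interpolation. The discrete state $S_hu\in V_h$ solves $a(S_hu,v)=(u,v)$ for all $v\in V_h$. Lemma 2.1 implies

$$\|Su-S_hu\|_{H^1(\Omega)}\le c_R\,h\|u\|. \tag{2.1}$$

Let $U_h$ be a closed subspace of $L^2(\Omega)$. The choice $U_h=L^2(\Omega)$ is the variational discretization [13]. For fixed $d\in[0,d_0]$, the discrete problem is to minimize $J(S_hu,u)$ over $u\in U_h\cap U_{ad}$ subject to

$$y_a(x_i)\le (S_hu)(x_i)\le y_b(x_i)\qquad\text{for all vertices }x_i\in K_d. \tag{2.2}$$

For $d=0$ this is the discretization of [18]. Controls satisfying these constraints are called *discretely feasible*. If one exists, the discrete problem has a unique solution $\bar u_h$.

The next two lemmas refer to a shape-regular sequence of meshes with $h\to0$.

**Lemma 2.2** *If the controls $u_h$ are discretely feasible and $u_h\rightharpoonup u$ in $L^2(\Omega)$, then $u$ is feasible.*

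*Proof* Clearly $u\in U_{ad}$, and $y_h:=S_hu_h\to Su$ in $H^1(\Omega)$. Let $I_h^1$ be the piecewise linear interpolation. By scaling, $\|y_h-I_h^1y_h\|\le ch\|\nabla y_h\|\to0$. On every element contained in $K_d$ we have $I^1_hy_a\le I_h^1y_h\le I^1_hy_b$. In the limit, $y_a\le Su\le y_b$ holds on $K_d$, and therefore on $\Omega$. □

**Lemma 2.3** *Suppose that every control in a dense subset of the feasible set is the $L^2$-limit of discretely feasible controls. Then $\bar u_h$ exists for small $h$, and $\bar u_h\to\bar u$ in $L^2(\Omega)$.*

*Proof* The assumption gives existence and $\limsup J(S_h\bar u_h,\bar u_h)\le J(S\bar u,\bar u)$. Hence $\bar u_h$ is bounded. By Lemma 2.2 and lower semicontinuity, every weak cluster point equals $\bar u$. Thus $S_h\bar u_h\to S\bar u$ in $L^2(\Omega)$ and $\limsup\|\bar u_h\|\le\|\bar u\|$, which implies strong convergence. □

## 3 Locking of linear elements in three dimensions

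Throughout this section $n=3$ and $l=1$.

Let us first describe the idea. We start from flat elements and refine everywhere except inside certain thin plates. Finite element functions of moderate energy are then almost affine on each plate. The plates are joined by hinges to form chains. Apart from affine functions, a chain admits only one deformation. It resembles $x_1^2/2$ along the chain and is unbounded at its tip. The Galerkin method needs this deformation to approximate a curved state, whereas the state constraints forbid it.

The parameters are an integer $N\ge16$, a thickness $t\in(0,1]$, a number $q\in[0.9,1)$, and a scale $\sigma>0$. In Sects. 3.1–3.4 the constants $c$ are absolute unless a dependence is shown by an index.

### 3.1 A chain of hinged plates

Set $\gamma=2^{3/2}q\in(5/2,3)$. For $k\in\mathbb Z$ define

$$b_k=1-k,\quad j_k=1\quad(k\le0),\qquad\qquad b_k=2^{-k},\quad j_k=\gamma^k\quad(k\ge0),$$

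and

$$r_k=b_{k-1}-b_k=\min(1,2^{-k}),\qquad s_k=\frac{j_{k-1}b_{k-1}+j_kb_k}{j_{k-1}+j_k}.$$

Then

$$r_k/4\le s_k-b_k\le r_k/2,\qquad j_kr_k^{3/2}=\min(1,q^k). \tag{3.1}$$

For $x_1>0$ let $\rho=\min(x_1,1)$. For $k\ge1-N$, the *plate* $D_k$ is the set of points with $|x_3|<t\rho$ and

$$\Big(b_k<x_1<b_{k-1},\ \ -1<(-1)^k\frac{x_2}\rho<3\Big)\quad\text{or}\quad\Big(s_{k+1}<x_1<s_{k-1},\ \ 2<(-1)^k\frac{x_2}\rho<3\Big).$$

The plates are open, connected, T-shaped and pairwise disjoint. Their stems form a middle row, and their bars lie alternately on the two sides of it. The plates $D_k$ and $D_{k+1}$ share a rectangle in the plane $x_1=b_k$. The plates $D_{k-1}$ and $D_{k+1}$ share a rectangle in the plane $x_1=s_k$. We call these rectangles *hinges*.

We use the *reference coordinates* $\xi=(x_1,x_2,x_3/t)$. The gradient with respect to $\xi$ is $\nabla_t=(\partial_1,\partial_2,t\partial_3)$. In these coordinates the sets $r_k^{-1}D_k$ are bi-Lipschitz images of one fixed T-shaped prism, with absolute constants. To see this, divide $\xi_2,\xi_3$ by $\rho$, and map $s_{k+1},b_k,b_{k-1},s_{k-1}$ piecewise affinely to $0,1,2,3$. In particular, $|D_k|$ is comparable to $tr_k^3$.

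We shall need the boxes

$$U=(-2,N+4)\times(-5,5)^2,\qquad\Sigma=(1,N+1)\times(-1,1)\times(-t,t),$$

$$B_k=2^{-k}\big((-1,1)\times(-4,4)^2\big),\quad k\ge0.$$

All plates lie in $U$, at distance at least $2$ from $\partial U$. Up to a null set, the strip $\Sigma$ is covered by $D_{1-N},\dots,D_0$. For $k\ge2$ we have $D_k\subset B_{k-2}\setminus B_{k+1}$.

Let $\varphi_0$ be the affine function of $x_1$ that agrees with $x_1^2/2$ at $x_1=1$ and $x_1=2$. Define affine functions $\varphi_k$, $k\in\mathbb Z$, by

$$\varphi_k-\varphi_{k+1}=j_k(x_1-b_k). \tag{3.2}$$

For $k\le0$, the function $\varphi_k$ is the secant of $x_1^2/2$ over $(b_k,b_{k-1})$. The definition of $s_k$ gives $\varphi_{k-1}(s_k)=\varphi_{k+1}(s_k)$. Thus the functions $\varphi_k$ match on all hinges.

**Lemma 3.1** *There is $\varphi\in H^1(U)$ with $\varphi=\varphi_k$ on every plate $D_k$, such that $\|\varphi-x_1^2/2\|_{H^1(U)}\le c_q|U|^{1/2}$ and*

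$$2^k\|\varphi-\varphi_{k+1}\|_{B_k}+\|\nabla(\varphi-\varphi_{k+1})\|_{B_k}\le c_q\,q^k,\qquad k\ge0.$$

*Proof* Let $\Phi=\varphi_k$ on $[b_k,b_{k-1}]$. Let $\Phi_\pm=\varphi_k$ on $[s_{k+1},s_{k-1}]$ for $(-1)^k=\pm1$. These three functions are continuous on $(0,\infty)$. With $\vartheta(z)=\min(1,\max(0,z-1))$ put

$$\Psi=\Phi+\vartheta(x_2/\rho)(\Phi_+-\Phi)+\vartheta(-x_2/\rho)(\Phi_--\Phi).$$

Then $\Psi=\varphi_k$ on $D_k$. Fix a Lipschitz function $\zeta$ that equals $1$ on $[-3,3]^2$ and vanishes outside $(-4,4)^2$. Set

$$\varphi=x_1^2/2+\zeta(x_2/\rho,x_3/\rho)\,(\Psi-x_1^2/2)\quad\text{for }x_1>0,$$

and $\varphi=x_1^2/2$ otherwise. This function is locally Lipschitz away from the origin. On $U\setminus B_0$, the difference $\varphi-x_1^2/2$ and its gradient are bounded by $c$.

Since $\gamma>5/2$, (3.2) gives $2^k|\varphi_k|+|\nabla\varphi_k|\le c\gamma^k$ for $|x_1|\le2^{2-k}$, $k\ge0$. Hence $2^k|\varphi|+|\nabla\varphi|\le c\gamma^k$ on $B_k\setminus B_{k+1}$. Both estimates follow by summation, because $\gamma^{2k}8^{-k}=q^{2k}$. A single point is removable for $H^1$, so $\varphi\in H^1(U)$. □

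### 3.2 Construction of the meshes

Fix open sets $\Omega'\Subset\Omega''\Subset\Omega$. The boxes

$$x^0+\sigma U,\qquad x^0=\sigma\big((N+6)(i_1+i_2/2),\,10i_2,\,10i_3\big),\quad (i_1,i_2,i_3)\in\mathbb Z^3, \tag{3.3}$$

tile $\mathbb R^3$. Rows that are adjacent in the direction $x_2$ are shifted against each other by half a box length. In each box contained in $\Omega''$ we place the chain of plates $x^0+\sigma D_k$. Let $F$ be the complement of the union of all plates. This set is closed.

We refine by the bisection method of Maubach [14,21]. The initial meshes will be barycentric subdivisions of polyhedral complexes. The vertices of each simplex are ordered by the dimension of the faces whose barycenters they are. Neighboring simplices are then reflected neighbors, so that the matching condition of [21] holds. The generation of an element is the number of bisections that created it. We use the following known facts.

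- **(B1)** All uniform refinements are conforming. All conforming refinements are shape regular with one constant [14], [21, Sects. 2 and 4].
- **(B2)** Let $T$ be created in the smallest conforming refinement that bisects an element $T^*$. Then the generation of $T$ exceeds that of $T^*$ by at most one, and $\operatorname{dist}(T,T^*)\le c\operatorname{diam}T$ [21, Sect. 5]. For the subdivision of a grid of equal cubes, $c$ is absolute.
- **(B3)** The barycentric subdivision of a cubic grid consists of Kuhn simplices. Up to translation and scaling, they have only finitely many descendants [14].

By (B3) we can fix a rotation of the cubic grid such that

$$|\nu_3|\ge c>0\quad\text{for the unit normal }\nu\text{ of every face of every descendant.} \tag{3.4}$$

We place this rotated grid in the *reference* coordinates, so its cells are flat in the coordinates $x$. Its width is chosen so small that, for all $t\le1$, every cell meeting $\Omega''$ lies in $\Omega$. The initial mesh $\mathcal T^0$ is the barycentric subdivision of the complex formed by the intersections of the cells with $\bar\Omega$. It does not depend on $\sigma$.

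To define the refinements, let $\mathcal K^0$ be the barycentric subdivision of a block of whole cells that covers $\bar\Omega$. For small $\sigma$ all its elements meet $F$. Let $\mathcal K^{i+1}$ be the smallest conforming refinement of $\mathcal K^i$ that bisects all elements meeting $F$. By (B2) and induction, the elements of $\mathcal K^i$ have generation at most $i$, with equality for those that meet $F$. Moreover,

$$\operatorname{dist}(\xi,F)\le c\operatorname{diam}T\qquad\text{for }\xi\in T\in\mathcal K^i, \tag{3.5}$$

where lengths are measured in reference coordinates.

Let $\mathcal T^i$ agree with $\mathcal K^i$ on the cells contained in $\bar\Omega$, and with the $i$-th uniform refinement of $\mathcal T^0$ on the cut cells. Elements that touch a cut cell meet $F$ and have generation $i$. By (B1), the meshes $\mathcal T^i$ are therefore conforming bisection refinements of $\mathcal T^0$. We denote their finite element spaces by $V^i$.

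Let $\mathcal W$ be the set of elements that belong to $\mathcal T^i$ for all large $i$.

**Lemma 3.2** *Every element of $\mathcal W$ lies in a plate, and $\mathcal W$ is a locally finite conforming triangulation of each plate. For $T\in\mathcal W$ and large $i$, all elements of $\mathcal T^i$ touching $T$ belong to $\mathcal W$ and lie in the same plate.*

*Proof* An element of $\mathcal W$ does not meet $F$, and so it lies in one plate. By (3.5), the elements meeting a given compact subset of a plate have diameters bounded from below, independently of $i$. Hence they all belong to $\mathcal W$ for large $i$. The last claim follows by taking $T$ as the compact set. □

From now on, *piecewise affine* means affine on each element of $\mathcal W$. No condition is imposed on $F$. Let $V^\infty$ be the space of piecewise affine functions in $H_0^1(\Omega)$, and let $S^\infty$ be the associated Galerkin operator.

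**Lemma 3.3** *For every $g\in H_0^1(\Omega)$ there is $w\in V^\infty$ such that*

1. *$w=g$ a.e. on $F$ and on each plate on which $g$ is piecewise affine,*
2. *$\|\nabla_tw\|_D\le c\|\nabla_tg\|_D$ for each plate $D$.*

*Moreover, $V^\infty$ is the closure of $\bigcup_iV^i$ in $H_0^1(\Omega)$.*

*Proof* The Scott–Zhang interpolants [19] $g_i\in V^i$ of $g$ are bounded in $H_0^1(\Omega)$. Let $w$ be a weak cluster point. It lies in the closure of $\bigcup_iV^i$, which is contained in $V^\infty$. The diameters of the elements meeting $F$ tend to zero, so $g_i\to g$ in $L^2(F)$.

For $T\in\mathcal W$ and large $i$, the patch of $T$ lies in one plate by Lemma 3.2. Local stability in reference coordinates now gives the second assertion. Local reproduction of finite element functions completes the first. If $g\in V^\infty$, then $w=g$, which proves the density. □

### 3.3 Rigidity of the plates

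In this subsection and the next we consider one chain, rescaled so that $x^0=0$ and $\sigma=1$. We write

$$[g]_M=|M|^{-1/2}\|g\|_M$$

for the root mean square over a volume or a hinge $M$.

Let $v\in H^1(U)$ be piecewise affine. Set $e_k=\|\nabla v\|_{D_k}$, and let $\pi_k$ be the $L^2(D_k)$-projection of $v$ onto the affine functions of $(x_1,x_2)$. We define numbers $\beta_k$ and affine functions $\varrho_k$ of $x_2$ by

$$\pi_k-\pi_{k+1}=\beta_kj_k(x_1-b_k)+\varrho_k(x_2). \tag{3.6}$$

In view of (3.2), $\beta_k$ is the local amplitude of the deformation $\varphi$ in $v$.

**Lemma 3.4** *Whenever the plates involved belong to the chain, we have*

$$[v-\pi_k]_{D_k}+r_k[\nabla_t(v-\pi_k)]_{D_k}\le c\,(t/r_k)^{1/2}e_k, \tag{3.7}$$

$$|\varrho_k(x_2)|+r_k|\varrho_k'|\le c\,(t/r_k)^{1/2}(e_k+e_{k+1})\quad\text{for }|x_2|\le12r_k, \tag{3.8}$$

$$j_kr_k\,|\beta_k-\beta_{k-1}|\le c\,(t/r_k)^{1/2}(e_{k-1}+e_k+e_{k+1}). \tag{3.9}$$

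*Proof* We work in reference coordinates. The field $G=\nabla_tv$ is piecewise constant on $D_k$, and its jump across a face is normal to that face. By (3.4), this jump is bounded by $c$ times the jump of $G_3=t\partial_3v$.

Let $\tilde G$ be the continuous piecewise affine field whose value at a vertex is the average of $G$ over the adjacent elements. On each element, $G-\tilde G$ is bounded by the sum of the neighboring jumps. An inverse estimate and (3.5) give

$$[G-\tilde G]_{D_k}+[\operatorname{dist}(\cdot,\partial D_k)\nabla_t\tilde G]_{D_k}\le c[G_3]_{D_k}.$$

On a bounded Lipschitz domain $D$, the improved Poincaré inequality [3] states that

$$\inf_{g_0\in\mathbb R}\|g-g_0\|_D\le c_D\|\operatorname{dist}(\cdot,\partial D)\nabla g\|_D\qquad\forall g\in L^2(D)\cap H^1_{\rm loc}(D).$$

It is preserved by scaling and by bi-Lipschitz maps, so it holds on all plates with an absolute constant. Hence $[G-G^0]_{D_k}\le c[G_3]_{D_k}$ for a constant vector $G^0$. This implies $|G^0_3|\le c[G_3]_{D_k}$, and we may take $G^0_3=0$.

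Now $r_k[G_3]_{D_k}\le c(t/r_k)^{1/2}e_k$. The usual Poincaré inequality gives (3.7) for some affine function of $(x_1,x_2)$. By the best approximation property and equivalence of norms on affine functions, (3.7) also holds for $\pi_k$.

By the trace theorem, the root mean square of $v-\pi_k$ over any hinge of $D_k$ obeys the bound (3.7) as well. The function $v$ has the same trace from both sides of a hinge. On the hinge at $x_1=b_k$ we have $\pi_k-\pi_{k+1}=\varrho_k$, which proves (3.8). On the hinge at $x_1=s_k$, the definition of $s_k$ yields

$$\pi_{k-1}-\pi_{k+1}=(\beta_k-\beta_{k-1})\,j_k(s_k-b_k)+\varrho_{k-1}+\varrho_k.$$

Together with (3.1) and (3.8), this proves (3.9). □

### 3.4 Bounded solutions do not bend the chain

Suppose in addition that, for some $f\in L^2(U)$,

$$(\nabla v,\nabla w)=(f,w)\qquad\text{for all piecewise affine }w\in H_0^1(U). \tag{3.10}$$

Set $E_k=\|\nabla v\|_{B_k}$. The point of the next lemma is that $\theta$ depends on neither $q$ nor $t$.

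**Lemma 3.5** *There is an absolute constant $\theta\in(0,1)$ such that*

$$E_{k+3}\le\theta^5E_{k-2}+c_q\,q^k|\beta_k|+c\,2^{-k}\|f\|_U,\qquad k\ge2.$$

*Proof* Let $r=2^{-k}$, $A=B_{k-2}\setminus\bar B_{k+3}$ and $X=\|\nabla v\|_A$. Choose a cut-off function $\chi$ with $\chi=1$ on $B_{k+1}$, $\chi=0$ outside $B_k$, and $|\nabla\chi|\le c/r$. It is constant on each plate except $D_k,D_{k+1},D_{k+2}$, and these three plates lie in $A$. Set

$$z=\pi_{k+1}+\beta_k(\varphi-\varphi_{k+1}),\qquad g=\chi(v-z).$$

Let $w$ be the function associated with $g$ by Lemma 3.3. It coincides with $g$ outside the three plates.

First we estimate $w$ on these plates. By (3.2) and (3.6),

$$v-z=\begin{cases}v-\pi_k+\varrho_k&\text{on }D_k,\\ v-\pi_{k+1}&\text{on }D_{k+1},\\ v-\pi_{k+2}-\varrho_{k+1}-(\beta_{k+1}-\beta_k)j_{k+1}(x_1-b_{k+1})&\text{on }D_{k+2}.\end{cases}$$

For each of the three plates $D$, Lemma 3.4 gives $[\nabla_tg]_D\le ct^{1/2}r^{-3/2}X$. Since $|D|\le ctr^3$, we obtain

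$$\|\nabla w\|_D\le t^{-1}\|\nabla_tw\|_D\le ct^{-1}\|\nabla_tg\|_D\le cX.$$

Next let $\bar v$ be the mean value of $v$ on $A$, so that $\|v-\bar v\|_A\le crX$. The vertical segments $|x_3|<r$ through the points of $D_{k+1}$ lie in $A$. The one-dimensional trace inequality on these segments gives $[v-\bar v]_{D_{k+1}}\le cr^{-1/2}X$. As $\pi_{k+1}-\bar v$ is the projection of $v-\bar v$, it follows that

$$|\pi_{k+1}-\bar v|+r|\nabla\pi_{k+1}|\le cr^{-1/2}X\quad\text{on }B_k.$$

Combining these bounds with Lemma 3.1, we find

$$\|\nabla z\|_{B_{k+3}}+\|\nabla w\|_A\le Y:=cX+c_q\,q^k|\beta_k|.$$

We have $w=v-z$ on $B_{k+3}$ and $w=0$ outside $B_{k-2}$. Testing (3.10) with $w$ and using $\|w\|_U\le cr\|\nabla w\|_U$ yields

$$E_{k+3}^2\le E_{k+3}Y+XY+cr\|f\|_U(E_{k+3}+Y).$$

By Young's inequality there is an absolute constant $c_*$ with

$$E_{k+3}^2\le c_*X^2+c_q\,q^{2k}\beta_k^2+cr^2\|f\|_U^2.$$

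Since $X^2=E_{k-2}^2-E_{k+3}^2$, the claim follows with $\theta^{10}=c_*/(1+c_*)$. □

We now fix $q$ and an auxiliary number $\kappa$ once and for all such that

$$\max(\theta,0.9)<\kappa<q<1.$$

**Lemma 3.6** *There is an absolute constant $t_0>0$ with the following property. Let $t\le t_0$, and let $v\in H^1(U)\cap L^\infty(U)$ be piecewise affine and satisfy (3.10). Then there is an affine function $\pi$ with*

$$[v-\pi]_\Sigma\le c_N\,t^{1/2}\Big(\min_{G\in\mathbb R^3}\|\nabla v-G\|_U+\|f\|_U\Big).$$

*Proof* Subtracting an affine function from $v$ does not affect the assumptions. Hence we may suppose that the minimum is attained at $G=0$. Let $Z=\|\nabla v\|_U+\|f\|_U$ and

$$\mathcal B=\sum_{k\ge0}(q/\kappa)^k|\beta_k|,\qquad\mathcal E=\sum_{k\ge0}\kappa^{-k}E_k.$$

For $k\ge0$ we have $|\nabla\pi_k|\le c2^k\|v\|_{L^\infty(U)}$, and hence $|\beta_k|\le c(2/\gamma)^k\|v\|_{L^\infty(U)}$. Since $2q/\gamma=2^{-1/2}<\kappa$, we conclude that $\mathcal B<\infty$ and $\beta_k\to0$. This is the only place where the boundedness of $v$ is used.

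We multiply the inequality of Lemma 3.5 by $\kappa^{-k-3}$ and sum over finitely many $k$. The term containing $(\theta/\kappa)^5<1$ can be absorbed, which gives

$$\mathcal E\le c(Z+\mathcal B).$$

On the other hand, $\beta_k\to0$, (3.9) and (3.1) imply

$$|\beta_k|\le ct^{1/2}\sum_{i>k}q^{-i}(e_{i-1}+e_i+e_{i+1}),\qquad k\ge0.$$

We have $\sum_{k=0}^{i-1}(q/\kappa)^k\le c(q/\kappa)^i$, and $e_i\le E_{i-2}$ for $i\ge2$. Therefore

$$\mathcal B\le ct^{1/2}(Z+\mathcal E)\le ct^{1/2}(Z+\mathcal B).$$

As $\mathcal B$ is finite, we obtain $|\beta_0|\le\mathcal B\le ct^{1/2}Z$ for $t\le t_0$.

Now (3.9) gives $|\beta_k|\le c_Nt^{1/2}Z$ for $1-N\le k\le0$. By (3.6) and (3.8), $|\pi_k-\pi_0|\le c_Nt^{1/2}Z$ on $\Sigma$ for these $k$. The claim follows from (3.7) with $\pi=\pi_0$. □

### 3.5 The Galerkin solution in the limit space

We return to the whole array (3.3). In this subsection the constants $c$ may depend on $\Omega,\Omega',\Omega''$, but not on $N,t,\sigma$. The scale $\sigma$ is assumed to be small in dependence on $N$.

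First we show that the deformation $\varphi$ makes the limit space flexible enough to approximate every state.

**Lemma 3.7** *For all $u\in L^2(\Omega)$ we have $\|Su-S^\infty u\|_{H^1(\Omega)}\le cN^{3/2}\sigma\|u\|$.*

*Proof* Let $y=Su$ and $\Lambda=N^{3/2}\sigma$. We mollify $y$ with radius $\Lambda$ near $\Omega''$ and join the result to $y$ by a fixed cut-off function. This gives $z\in H_0^1(\Omega)$ with

$$\|y-z\|_{H^1(\Omega)}\le c\Lambda\|u\|,\qquad\|D^2z\|_{\Omega''}+\Lambda\|D^3z\|_{\Omega''}\le c\|u\|.$$

Consider one box containing a chain, rescaled to $U$. Let $P$ be the quadratic polynomial for which all derivatives of $z-P$ of order at most two have mean value zero on $U$. Then $\|D^2P\|_U\le\|D^2z\|_U$, and Poincaré's inequality gives $\|z-P\|_{H^1(U)}\le cN^3\|D^3z\|_U$.

Write $P=\pi+\lambda x_1^2/2+P'$, where $\pi$ is affine and $P'$ collects the other quadratic monomials. On $U$ we have $|P'|+|\nabla P'|\le cN|D^2P|$. Lemma 3.1 yields

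$$\|z-\pi-\lambda\varphi\|_{H^1(U)}\le cN^3\|D^3z\|_U+cN\|D^2z\|_U.$$

Let $\psi\in C_c^\infty(U)$ equal $1$ on all plates, with $|\psi|+|\nabla\psi|\le c$. We replace $z$ by $z+\psi(\pi+\lambda\varphi-z)$, which is affine on each plate. Doing so for all chains produces $\tilde z\in V^\infty$. Scaling back and summing, we find

$$\|z-\tilde z\|_{H^1(\Omega)}\le c\,(N^3\sigma^2/\Lambda+N\sigma)\|u\|\le cN^{3/2}\sigma\|u\|.$$

Céa's lemma finishes the proof. □

Next we compare neighboring chains. We group the rows $i_2=2i$ and $i_2=2i+1$ of (3.3), for each $i$ and $i_3$, into a column $\mathbb R\times\omega$. Here $\omega$ is a rectangle with sides $20\sigma$ and $10\sigma$. Let $M$ be the operator that averages over the cross-section $\omega$ in each column, with functions extended by zero outside $\Omega$. With $\delta=N\sigma/8$ we set

$$\Delta_\delta g(x)=g(x_1+\delta,x_2,x_3)-2g(x)+g(x_1-\delta,x_2,x_3).$$

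**Lemma 3.8** *For each $N$ there is $t\in(0,t_0]$ such that, for all small $\sigma$ and all $u\in L^2(\Omega)$ with $S^\infty u\in L^\infty(\Omega'')$,*

$$\|\delta^{-2}\Delta_\delta MS^\infty u\|_{\Omega'}\le cN^{-1/2}\|u\|.$$

*Proof* Let $y=Su$, $v=S^\infty u$, $e=y-v$ and $f=u-v$. Then $\|f\|\le2\|u\|$.

The strips $x^0+\sigma\Sigma$ in one row are separated by gaps of length $6\sigma$. The gaps of the two rows of a column are shifted against each other by $(N+6)\sigma/2$. Since $N\ge16$, we have $\delta+3\sigma<(N+6)\sigma/4$. Hence every interval $[x_1-\delta,x_1+\delta]$ lies in the $x_1$-range of a strip of the column. For small $\sigma$, the strips needed in this way for points of $\Omega'$ all carry chains.

Let $I\times\omega_0$ be such a strip, and let $M_0$ denote the average over $\omega_0$. The trace and Poincaré inequalities give, uniformly in $t$ and $\sigma$,

$$|(M-M_0)g|\le c\|\nabla g\|_\omega\qquad\forall g\in H^1(\omega). \tag{3.11}$$

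Let $U_\sigma$ be the box containing the strip. We apply Lemma 3.6 after scaling, and estimate the minimum by taking for $G$ the mean value of $\nabla y$. We obtain an affine function $\pi$ with

$$\|M_0(v-\pi)\|_I\le c_Nt^{1/2}\big(\|\nabla e\|_{U_\sigma}+\sigma\|D^2y\|_{U_\sigma}+\sigma\|f\|_{U_\sigma}\big).$$

Let $I'$ be the set of $x_1$ with $[x_1-\delta,x_1+\delta]\subset I$. On $I'$ we write

$$\Delta_\delta Mv=\Delta_\delta M_0(v-\pi)+\Delta_\delta(M-M_0)y-\Delta_\delta(M-M_0)e.$$

Using (3.11) for $\partial_1y$ and for $e$, we get

$$\|\Delta_\delta Mv\|_{I'}\le4\|M_0(v-\pi)\|_I+c\delta\|D^2y\|_{I\times\omega}+c\|\nabla e\|_{I\times\omega}.$$

We square, multiply by $|\omega|=200\sigma^2$, and sum over the strips. With Lemma 3.7 this gives

$$\|\Delta_\delta Mv\|_{\Omega'}\le\sigma^2\big(c_Nt^{1/2}+cN^{3/2}\big)\|u\|.$$

It remains to choose $t$ with $c_Nt^{1/2}\le1$ and to divide by $\delta^2$. □

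### 3.6 The locking theorem

**Theorem 3.9** *Let $\Omega\subset\mathbb R^3$ be a bounded convex polyhedron, $l=1$ and $\varepsilon>0$. There are an open set $\Omega''\Subset\Omega$, an initial mesh, and a nested, shape-regular sequence of bisection refinements $\mathcal T_m$ with mesh size tending to zero, whose Galerkin operators $S_m$ satisfy*

$$\|Su\|_{L^\infty(\Omega)}\le\varepsilon\|u\|+\frac1m\|S_mu\|_{L^\infty(\Omega'')}\qquad\forall u\in L^2(\Omega),\ m\ge1. \tag{3.12}$$

*Proof* At first, we claim that there are $\Omega'\Subset\Omega$ and $\eta>0$ such that

$$\|u\|\le1,\quad\|\partial_1^2Su\|_{\Omega'}\le\eta\quad\Longrightarrow\quad\|Su\|_{L^\infty(\Omega)}<\varepsilon/2. \tag{3.13}$$

Otherwise Lemma 2.1 would give a limit $y\ne0$ in $H^2(\Omega)\cap H_0^1(\Omega)$ with $\partial_1^2y=0$ in $\Omega$. This is impossible, since $\|\partial_1y\|^2=-(y,\partial_1^2y)$. We fix $\Omega''$ with $\Omega'\Subset\Omega''\Subset\Omega$. Then we choose $N$ such that $cN^{-1/2}\le\eta$ in Lemma 3.8, and take $t$ from that lemma. This determines the initial mesh $\mathcal T^0$.

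Secondly, we show that for all small $\sigma$

$$S^\infty u\in L^\infty(\Omega'')\quad\Longrightarrow\quad\|Su\|_{L^\infty(\Omega)}\le\frac\varepsilon2\|u\|. \tag{3.14}$$

Suppose that this fails along a sequence $\sigma\to0$ for controls $u_\sigma$ with $\|u_\sigma\|=1$. We may assume $u_\sigma\rightharpoonup u$. Then $\|Su\|_{L^\infty(\Omega)}\ge\varepsilon/2$ by Lemma 2.1. By Lemma 3.7, both $S^\infty u_\sigma$ and $MS^\infty u_\sigma$ converge to $Su$ in $L^2(\Omega)$. Hence $\delta^{-2}\Delta_\delta MS^\infty u_\sigma\to\partial_1^2Su$ in the sense of distributions. Lemma 3.8 gives $\|\partial_1^2Su\|_{\Omega'}\le\eta$, contrary to (3.13).

Thirdly, fix $m$ and a scale $\sigma$ for which (3.14) holds. We claim that the Galerkin operator $S^i$ of $\mathcal T^i$ satisfies (3.12) for all large $i$. Otherwise there is a subsequence of controls $u_i\rightharpoonup u$ with $\|u_i\|=1$ and

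$$\|Su_i\|_{L^\infty(\Omega)}>\varepsilon+\frac1m\|S^iu_i\|_{L^\infty(\Omega'')}.$$

Then $\|Su\|_{L^\infty(\Omega)}\ge\varepsilon$, and $S^iu_i$ is bounded in $L^\infty(\Omega'')$. By Lemma 3.3, the Ritz projections onto $V^i$ converge strongly to the Ritz projection onto $V^\infty$. Since $Su_i\to Su$ in $H_0^1(\Omega)$, we get $S^iu_i\to S^\infty u$ in $H_0^1(\Omega)$. Thus $S^\infty u\in L^\infty(\Omega'')$, which contradicts (3.14).

Finally, every element of $\mathcal T^i$ has generation $i$ or lies in a plate. Its smallest generation is therefore arbitrarily large if $\sigma$ is small and $i$ is large. We choose $\sigma=\sigma_m$ and $i=i_m$ inductively such that $\mathcal T_m:=\mathcal T^{i}$ satisfies (3.12) and its smallest generation exceeds the largest generation of $\mathcal T_{m-1}$. These meshes are nested, their mesh size tends to zero, and they are shape regular by (B1). □

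We can now describe what happens to the control problem. Let

$$Y_0=\inf\{\|Su\|_{L^\infty(\Omega)}:u\text{ feasible}\}.$$

If the zero control is infeasible, then $Y_0>0$. For bounded $U_{ad}$ this follows from weak compactness and the injectivity of $S$. For $U_{ad}=L^2(\Omega)$ it holds because $y_a>0$ or $y_b<0$ at some point.

**Theorem 3.10** *Let Assumptions 1 and 2 hold with $n=3$ and $l=1$. Consider the discrete problems on the meshes $\mathcal T_m$ of Theorem 3.9, with arbitrary control spaces. Let $d=0$ or, more generally, $d\in[0,d_0]$ with $d<\operatorname{dist}(\Omega'',\Gamma)$.*

1. *If $U_{ad}$ is bounded, the zero control is infeasible, and $\varepsilon\sup_{u\in U_{ad}}\|u\|<Y_0$, then the discrete problem has no feasible point for all large $m$.*
2. *If $U_{ad}=L^2(\Omega)$ and the zero control is infeasible, then all discretely feasible controls $u_m$ satisfy $\liminf\|u_m\|\ge Y_0/\varepsilon$.*
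3. *If the zero control is feasible, then the discrete solutions $\bar u_m$ exist and*
$$\limsup_{m\to\infty}\|\bar u_m\|\le2\varepsilon\,\alpha^{-1}|\Omega|^{1/2}\|y_d\|.$$

*In particular, if $\bar u\ne0$ and $\varepsilon$ is small enough, no subsequence of discrete solutions converges to $\bar u$ in $L^2(\Omega)$.*

*Proof* For large $m$, the vertices of all elements meeting $\Omega''$ lie in $K_d$. The discrete states of discretely feasible controls $u_m$ are therefore uniformly bounded on $\Omega''$, and (3.12) gives

$$\|Su_m\|_{L^\infty(\Omega)}\le\varepsilon\|u_m\|+c/m. \tag{3.15}$$

If a subsequence converges weakly, its limit is feasible by Lemma 2.2, and the states $Su_m$ converge uniformly. Hence $Y_0\le\varepsilon\liminf\|u_m\|$. This proves the first two statements.

If the zero control is feasible, it is also discretely feasible. The inequality $J(S_m\bar u_m,\bar u_m)\le J(0,0)$ shows that $\bar u_m$ is bounded. Together with (2.1) and (3.15), it yields

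$$\frac\alpha2\|\bar u_m\|^2\le(S_m\bar u_m,y_d)\le\varepsilon|\Omega|^{1/2}\|y_d\|\,\|\bar u_m\|+o(1).$$

This is the third statement. □

**Remark 3.11** The third statement applies to $y_b=-y_a=C$ for every $C>0$, provided $0\in U_{ad}$. For large $C$, these constraints do not change the solution of the undiscretized problem. They nevertheless drive the discrete controls close to zero.

## 4 Convergence in the other cases

In this section $U_h=L^2(\Omega)$. We consider an arbitrary shape-regular sequence of meshes with $h\to0$ and verify the assumption of Lemma 2.3. Constants may depend on $\Omega$, $R$ and $l$.

In two dimensions the discrete states converge uniformly. The underlying stability result is due to Badr and Russ [2] for $l=1$. For general $l$ we use the interpolation argument of Gantumur [11].

**Lemma 4.1** *Let $n=2$. Then $S_hu\to Su$ in $C(\bar\Omega)$ for every $u\in L^2(\Omega)$.*

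*Proof* Let $Z_h$ be the Scott–Zhang projection onto $V_h$, and define

$$\langle A_hv,w\rangle=a(Z_hv,Z_hw)+a(v-Z_hv,w-Z_hw).$$

The operators $A_h:W_0^{1,p}(\Omega)\to W^{-1,p}(\Omega)$ are uniformly bounded for $3/2\le p\le3$ and uniformly coercive for $p=2$. By Šneĭberg's theorem [20], invertibility on a complex interpolation scale persists in a neighborhood of an interior exponent. The size of the neighborhood and the bounds for the inverses are controlled by the norms involved. Hence the inverses of $A_h$ are uniformly bounded for some $p>2$.

Since $\langle A_hS_hu,w\rangle=(u,Z_hw)$, the states $S_hu$ are bounded in $W^{1,p}(\Omega)$. The claim follows from (2.1) and the compact embedding into $C(\bar\Omega)$. □

In three dimensions we do not estimate the nodal error. We remove it by changing the control. Without control bounds this is simple.

**Lemma 4.2** *For each $u\in L^2(\Omega)$ there is $w_h\in V_h$ with $S_h(u+w_h)=I_hSu$ and $\|w_h\|\le c\|u\|$. If $l\ge2$, then $\|w_h\|\to0$.*

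*Proof* Let $y=Su$, and define $w_h$ by $(w_h,v)=a(I_hy-y,v)$ for all $v\in V_h$. Then $S_h(u+w_h)=I_hy$. Testing with $w_h$ and using inverse estimates on each element, we find

$$\|w_h\|^2\le c\sum_Th_T^{-2}\|y-I_hy\|_{H^1(T)}^2.$$

The sum is bounded by $c\|y\|_{H^2(\Omega)}^2$. If $l\ge2$, it is of order $h^2$ for functions in $H^3(\Omega)$. By density it tends to zero for every $y\in H^2(\Omega)$. □

In the presence of control bounds, the correction has to be small in $L^\infty(\Omega)$. We obtain it by duality. Let $P_h$ be the span of the discrete Green functions $p_i\in V_h$ of the vertices $x_i\in K_d$, which are defined by $a(v,p_i)=v(x_i)$ for all $v\in V_h$. The next lemma is a weighted variant of the local energy estimates in [8].

**Lemma 4.3** *Let $n=3$, $\eta=\operatorname{dist}(\cdot,K_d)$ and $\eta_T=h_T+\max_T\eta$. Then*

$$\sum_T\eta_T^5\|p\|_{H^1(T)}^2\le c\|p\|_{L^1(\Omega)}^2\qquad\forall p\in P_h.$$

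*Proof* Denote the left-hand side by $A^2$, and set $B^2=\sum_T\eta_T^3\|p\|_T^2$. The function $I_h(\eta^5p)$ vanishes at the vertices in $K_d$, so $a(I_h(\eta^5p),p)=0$.

On an element $T$ we may subtract a constant from $\eta^5$ without changing the interpolation error of $\eta^5p$. The $W^{1,\infty}$-stability of $I_h$ and inverse estimates then give

$$\|\eta^5p-I_h(\eta^5p)\|_{H^1(T)}\le c\,\eta_T^4\|p\|_T.$$

Therefore

$$\int_\Omega\eta^5(|\nabla p|^2+p^2)=a(\eta^5p-I_h(\eta^5p),p)-5\int_\Omega\eta^4p\,\nabla\eta\cdot\nabla p\le cAB.$$

Since $\eta_T\le\eta+2h_T$ on $T$, another inverse estimate gives $A^2\le c(AB+B^2)$. Thus $A\le cB$, and Sobolev's inequality yields $\|\eta^{5/2}p\|_{L^6(\Omega)}\le cB$.

Finally, we use Hölder's inequality and $h_T^3\|p\|_T^2\le c\|p\|^2_{L^1(T)}$ to obtain

$$B^2\le c\int_\Omega|\eta^{5/2}p|^{6/5}|p|^{4/5}+c\sum_Th_T^3\|p\|_T^2\le cB^{6/5}\|p\|_{L^1(\Omega)}^{4/5}+c\|p\|_{L^1(\Omega)}^2.$$

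Hence $B\le c\|p\|_{L^1(\Omega)}$, which proves the claim. □

**Lemma 4.4** *Let $n=3$, $l\ge2$, $d>0$ and $u\in C^\infty(\bar\Omega)$. For $h\le d/4$ there is $w_h$ with $\|w_h\|_{L^\infty(\Omega)}\le c_{u,d}\,h$ such that $S_h(u+w_h)$ and $Su$ agree in all vertices in $K_d$.*

*Proof* Let $y=Su$ and $p\in P_h$. Elements with $\operatorname{dist}(T,K_d)\le d/4$ lie in $K_{d/2}$, where $y$ is smooth. Since $l\ge2$, each of them contributes at most

$$c_{u,d}\,h_T^2\|p\|_{W^{1,1}(T)}\le c_{u,d}\,h\|p\|_{L^1(T)}$$

to $|a(I_hy-y,p)|$. On the other elements $\eta_T\ge d/4$, and we use $\|y-I_hy\|_{H^1(\Omega)}\le ch\|u\|$ together with Lemma 4.3. Altogether,

$$|a(I_hy-y,p)|\le c_{u,d}\,h\|p\|_{L^1(\Omega)}\qquad\forall p\in P_h.$$

By the Hahn–Banach theorem there is $w_h$ with $\|w_h\|_{L^\infty(\Omega)}\le c_{u,d}h$ and $(w_h,p)=a(I_hy-y,p)$ for all $p\in P_h$. For a vertex $x_i\in K_d$ we conclude

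$$S_h(u+w_h)(x_i)=(u+w_h,p_i)=a(I_hy,p_i)=y(x_i).$$

□

**Theorem 4.5** *Let Assumptions 1 and 2 hold, and let $U_h=L^2(\Omega)$. Suppose that one of the following conditions is satisfied:*

1. *$n=2$, $l\ge1$ and $0\le d\le d_0$;*
2. *$n=3$, $l\ge2$, $U_{ad}=L^2(\Omega)$ and $d=0$;*
3. *$n=3$, $l\ge2$, $U_{ad}$ is bounded and $0<d\le d_0$.*

*Then for each $R$ there is $h_0>0$ such that the discrete problem is feasible on every mesh with shape-regularity constant $R$ and $h<h_0$. Moreover, $\bar u_h\to\bar u$ in $L^2(\Omega)$ along every shape-regular sequence with $h\to0$.*

*Proof* We check the assumption of Lemma 2.3. The controls $(1-s)u+s\hat u$, with $u$ feasible and $0<s\le1$, are dense in the feasible set. Their states keep the distance $s\tau$ from the bounds.

In the first case, each such control is discretely feasible for small $h$ by Lemma 4.1. In the second case, Lemma 4.2 applies to every feasible control.

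In the third case, we approximate $(1-s)u+s\hat u$ in $L^2(\Omega)$ by smooth functions with values in compact subintervals of $(u_a,u_b)$. By Lemma 2.1, close approximations are feasible. For such a smooth control $\tilde u$, Lemma 4.4 gives controls $\tilde u+w_h\to\tilde u$ that are discretely feasible for small $h$.

This proves eventual feasibility and convergence along every shape-regular sequence. If there were no $h_0$, we could form a shape-regular sequence of meshes with $h\to0$ and infeasible discrete problems, which is impossible. □

**Remark 4.6** The dependence of the shape-regularity constant on $\varepsilon$ in Theorem 3.9 cannot be avoided. For $l=1$, the controls $u+w_h$ of Lemma 4.2 are bounded by $c_R\|u\|$, converge weakly to $u$, and have uniformly bounded discrete states. Inserting them into (3.12) gives $\|Su\|_{L^\infty(\Omega)}\le\varepsilon c_R\|u\|$ for all $u$.

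## 5 Conclusion

For linear elements in three dimensions, a Slater point, shape regularity and a small mesh size guarantee neither feasibility nor convergence. Every problem with a nonzero optimal control fails on some sequence of bisection meshes. With variational discretization, the same three conditions do suffice in two dimensions, and in three dimensions for degree at least two under the restrictions of Theorem 4.5.

For $n=3$ and $l\ge2$, we have not treated discretized controls, nor control bounds combined with $d=0$. It also remains open whether linear elements can lock on refinements of a well-shaped initial mesh, such as the Kuhn triangulation of a cube.
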